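\documentclass[aps,pre,10pt,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ps}{p_{\sf s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\resp}{\chi_{\sf resp}}

\begin{document}

\title{Long Refractory Periods Remove the Near-Critical Fluctuation Widom Line\\ of the Infinite Cortical Branching Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does a driven neural network fluctuate most where it responds best? The Widom line of the cortical branching model is located by the response to drive in mean-field theory, but by the variance of the activity in simulations. We determine both quantities rigorously near the critical point, on fixed sparse random networks, taking the network size to infinity before the time. They define different lines. At spontaneous activation probability $\ps$, the response peaks at branching parameter $\kappa=1+O(\ps)$ with a height of order $\ps^{-1/2}$. The scaled variance stays bounded, and the sign of an explicit coefficient decides whether it peaks at all. For refractory periods below a threshold, it peaks at $\kappa-1\sim\ps^{1/3}$. Above the threshold, it increases strictly with $\kappa$ throughout a fixed neighborhood of the critical point, so no line of maximal fluctuations emerges from that point. We give the threshold in terms of the connection strengths, the out-degrees, and the time bin used to record activity.
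\end{abstract}

\maketitle

\section{Introduction}

Neuronal avalanches suggest that the cortex operates near a non-equilibrium critical point \cite{BP}, where its sensitivity to stimuli would be greatest \cite{KC}. External drive destroys such a point. Williams-Garc\'ia, Moore, Beggs, and Ortiz \cite{WMBO} therefore proposed that the cortex operates on a \emph{Widom line}, a ridge of maximal susceptibility that leaves the critical point as the drive is turned on. They developed this quasi-criticality hypothesis in the cortical branching model (CBM). It has since been compared with recordings \cite{Fosque} and extended to networks with inhibition \cite{Goetz}.

Two susceptibilities appear in Ref.~\cite{WMBO}. The mean-field theory uses the derivative of the activity with respect to the drive, and the simulations use the variance of the activity. In equilibrium, where the Widom line originates \cite{Xu}, the fluctuation--dissipation theorem relates such quantities. Nothing guarantees this in the CBM. Does the variance have the same Widom line as the response, and does it have one at all?

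Earlier results leave this open. Korchinski \emph{et al.} \cite{Korchinski} found that the response line leaves the critical point linearly in the drive, in a model without refractoriness. Responses with refractoriness have been computed by treating nodes as independent \cite{Larremore}. Variances have been studied in fully connected models \cite{Taylor} and, numerically, in the weakly driven Greenberg--Hastings model \cite{Almeira}. Closest to our question is the mean-field theory of directed percolation, in which fluctuations jump at the transition instead of diverging \cite{Lubeck}. Their scaling function in a field is monotone. Any ridge must therefore come from corrections to scaling, which depend on the correlations that mean-field theory discards.

Here we compute the first such correction for the CBM itself, with finite in-degree and quenched connections, and we control the remainder and its derivatives. The results hold in a neighborhood of the critical point, with the thermodynamic limit taken first. The correction changes sign at a finite refractory period. Below this threshold there is a fluctuation Widom line with exponent $1/3$, distinct from the response line. Above it there is none in that neighborhood.

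The proof starts from the recursion for single-node histories on a directed tree \cite{DGZ,NB}, which does not close on finitely many densities. A cluster expansion \cite{KP,Ueltschi} shows that it is analytic in suitable coordinates. We then reduce the variance to a scalar linear-response problem.

\section{The Cortical Branching Model}

Each of $N$ nodes receives $k=k_{\sf in}\ge2$ ranked connections. The connection of rank $j$ transmits with probability $P_j=\kappa p_j$, where $p_j>0$ and $\sum_jp_j=1$. Reference~\cite{WMBO} takes $p_j\propto e^{-Bj}$. The refractory period is an integer $\tau=\tau_{\sf r}\ge1$. All nodes are quiescent up to time $0$, and each step $t\ge1$ proceeds as follows, with all random choices independent.
\begin{enumerate}
\item \emph{Drive.} Each node is stimulated with probability $\ps$.
\item \emph{Transmission.} If the rank-$j$ source of a node was active at time $t-1$, it stimulates that node with probability $P_j$.
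\item \emph{Activation.} A stimulated node is active at time $t$ unless it was active at one of the times $t-\tau,\dots,t-1$.
\end{enumerate}
This is the drive of Ref.~\cite{Goetz} and of the mean-field theory in Ref.~\cite{WMBO}.

The network is drawn once and kept fixed. Node $i$ has $d_i$ outgoing slots, with $\sum_id_i=kN$, and these are matched uniformly at random to the $kN$ ranked incoming slots. We assume that the empirical law of the $d_i$ converges with all its moments. It will enter only through
\begin{equation}
\nu=\lim_{N\to\infty}\frac1{k^2N}\sum_id_i(d_i-1)>0 .
\end{equation}
If every node picks its sources independently and uniformly, the out-degrees are asymptotically Poisson and $\nu=1$. If all out-degrees equal $k$, then $\nu=1-1/k$. Irreducibility is not needed below.

\section{Characterization of the Two Susceptibilities}

Let $\rho_1(t)$ be the density of active nodes. We allow the activity to be recorded in bins of $m\ge1$ steps; Ref.~\cite{WMBO} has $m=1$. Define
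\begin{equation}\label{defs}
x=\lim_{t\to\infty}\lim_{N\to\infty}\rho_1(t),\qquad
\resp=\frac{\partial x}{\partial\ps},\qquad
\chi=\lim_{t\to\infty}\lim_{N\to\infty}N\Var\Big[\frac1m\sum_{s=0}^{m-1}\rho_1(t-s)\Big].
\end{equation}
The variance is over the dynamics on the given network, and the limits in $N$ are in probability.

The connection strengths enter through two numbers in $(0,1]$,
\begin{equation}
\theta=\sum_{i\ne j}p_ip_j,\qquad w=\frac2\theta\sum_{i\ne j}p_i^2p_j .
\end{equation}
Put $n=2\tau+1$, $b=\theta n/2$, $\eps=\kappa-1$, $\Gamma_0=\sqrt{\eps^2+4b\ps}$, and
\begin{equation}\label{Lambda}
\Lambda=\frac{\theta(n^2-1)}8-\frac{3(\theta+w)n}4-\frac{4-w}{12n}
+\theta n\Big[\frac{1-\nu}{\nu}-\frac{m^2-1}{6m}\Big].
\end{equation}

\begin{theorem}
Fix $k\ge2$, the weights $p_j$, the limiting out-degree law, $\tau$, and $m$. There are $\eps_0,p_0>0$ such that in the region $|\kappa-1|\le\eps_0$, $0<\ps\le p_0$, the quantities \eqref{defs} exist, are analytic in $\kappa$, and have the following properties.

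(i) The leading behavior is
\begin{equation}\label{leading}
\resp=\frac1{\Gamma_0}+O(1),\qquad
\chi=\frac{\nu}{4b}\Big(1+\frac{\eps}{\Gamma_0}\Big)+O(\Gamma_0).
\end{equation}
The maximum of $\kappa\mapsto\resp$, and every stationary point of this function, lies at $\kappa=1+O(\ps)$.

(ii) If $\Lambda<0$, then $\kappa\mapsto\chi$ has exactly one stationary point. It is a maximum, and it satisfies
\begin{equation}\label{line}
\kappa_{\sf w}=1+\Big(\frac{2b^2\ps}{|\Lambda|}\Big)^{1/3}+O(\ps^{2/3}),\qquad
\chi(\kappa_{\sf w})=\frac\nu{2b}\Big[1-\frac{3|\Lambda|}{2b}(\kappa_{\sf w}-1)+O(\ps^{2/3})\Big].
\end{equation}

(iii) If $\Lambda>0$, then $\partial\chi/\partial\kappa>0$ throughout the region.
\end{theorem}

The ratio $\Lambda/n$ increases strictly with $n$ and tends to infinity. Hence $\Lambda$ changes sign at most once, and case (iii) holds for all sufficiently long refractory periods. Table~\ref{tab} gives examples. The theorem does not decide whether there is a peak when $\Lambda=0$.

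Equation~\eqref{leading} has the known mean-field scaling form \cite{Lubeck}. Its constant $b=\theta(\tau+\frac12)$ differs from the value $\tau+\frac\theta2$ given by the mean-field map of Ref.~\cite{WMBO}, so that map is inexact even at $N=\infty$.

\begin{table}[h]
\caption{Refractory periods for which a fluctuation Widom line emerges from the critical point, for $\nu=m=1$. The first two rows use the weights of the simulations and of the phase diagram in Ref.~\cite{WMBO}.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{cccccc}
$k$ & $B$ & $\theta$ & $w$ & line present & line absent\\ \hline
3 & 1.4 & 0.377 & 0.893 & $\tau\le9$ & $\tau\ge10$\\
2 & 0.5 & 0.470 & 1 & $\tau\le8$ & $\tau\ge9$\\
10 & 0 & 0.9 & 0.2 & $\tau\le3$ & $\tau\ge4$\\
100 & 0 & 0.99 & 0.02 & $\tau\le2$ & $\tau\ge3$
\end{tabular}
\end{ruledtabular}
\end{table}

The next three sections prove the theorem. Throughout, $\delta=|\eps|+\sqrt{\ps}$ is small. The positive constants $c$ and $K$, and those implied by $O(\cdot)$, depend only on the data fixed in the theorem and may change from line to line. We write $\asymp$ for equality up to such constant factors.

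\section{The Thermodynamic Limit}

\subsection{Spike Trains on a Tree}

A \emph{train} is a subset of $\mathbb Z$ whose points are more than $\tau$ apart. We identify sets with their indicators and write $\eta_A=\prod_{t\in A}\eta(t)$. The activation rule maps the set $I$ of stimulation times of a node to its train $\Phi(I)$.

Consider the infinite tree in which each node has $k$ distinct sources. The train $\eta$ of a node has the law of $\eta'=\Phi(I)$, where
\begin{equation}\label{tree}
I=I_0\cup I_1\cup\dots\cup I_k .
\end{equation}
The set $I_0$ contains each $t$ independently with probability $p(t)=\ps\mathbf 1_{t\ge1}$. For $j\ge1$, the set $I_j$ is obtained from an independent copy $\eta^j$ of $\eta$ by delaying it one step and keeping each point with probability $P_j$. We write $\rho(A)=\mathbb P(A\subset\eta)$ and $x(t)=\rho(\{t\})$.

If refractoriness is ignored, stimulation can only increase. In that case, distinct times at a given node of the tree depend on disjoint random choices. Their stimulation probabilities are iterates, starting from $0$, of the increasing map
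\[
F(y)=1-(1-\ps)\prod_j(1-P_jy).
\]
For $y=O(\delta)$ we have $F(y)=\ps+\kappa y-\theta y^2/2+O(\delta^3)$, so $F(K\delta)\le K\delta$ for large $K$. Therefore
\begin{equation}\label{sparse}
\rho(A)\le\mathbb P(A\subset I)\le(K\delta)^{|A|}.
\end{equation}

For a function $f$ of a train, define
\[
(L_jf)(\eta)=\mathbb E[f(\eta')\mid\eta^j=\eta],\qquad L=\sum_jL_j .
\]
We work modulo additive constants. Let $f_t=m^{-1}\sum_{s=0}^{m-1}\eta(t-s)$ and $G_t=\sum_{l\ge0}L^lf_t$. This sum is finite, since each application of $L$ moves at least one step into the past.

\begin{lemma}\label{var}
For fixed $t$, as $N\to\infty$, $\rho_1(t)\to x(t)$, and the scaled variance in Eq.~\eqref{defs} tends to
\begin{equation}\label{chit}
\chi(t)=\nu\Var G_t+(1-\nu)\big[2\Cov(G_t,f_t)-\Var f_t\big].
\end{equation}
\end{lemma}

For $\nu=1$ this has the form familiar from central limit theorems for mean-field particle systems \cite{Tanaka}.

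\begin{proof}
The scaled variance is $N^{-1}$ times the sum, over ordered pairs of nodes $(i,i')$, of the covariance of their values of $f_t$. A covariance vanishes unless the two nodes have a common ancestor within $t$ steps, possibly one of the nodes themselves.

We use the standard local convergence in probability of the configuration model \cite{vdH}. All but $o(N)$ undirected balls of radius $3t$ are trees, and our moment assumption bounds the mean square size of a ball. Balls with cycles thus contribute $o(1)$, and averages over $i$ converge to expectations on the limiting tree.

In a tree, a contributing pair is joined by two directed paths that start at one node and are otherwise disjoint. Given the train of that node, the trains of $i$ and $i'$ are independent. The covariance is therefore $\Cov(L_{\mathbf j}f_t,L_{\mathbf j'}f_t)$, where $L_{\mathbf j}$ is the product of the $L_j$ along the ranks $\mathbf j$ of the path.

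An outgoing slot leads to a uniform node through a uniform rank, and the mean out-degree is $k$. The mean number per node of path pairs with given ranks is thus $\nu$ if both paths are nonempty, and $1$ otherwise. Summing gives $\Var f_t+2\Cov(f_t,G_t-f_t)+\nu\Var(G_t-f_t)$, which is Eq.~\eqref{chit}. Finally, the mean of $\rho_1(t)$ tends to $x(t)$, and the case $m=1$ shows that its variance tends to zero.
\end{proof}

\subsection{A Cluster Expansion}

Call $t_0>t_1>\dots>t_l$ a \emph{chain} from $t_0$ if all its gaps are at most $\tau$. Iterating the identity
\[
\eta'(t)=I(t)\Big[1-\sum_{s=1}^\tau\eta'(t-s)\Big]
\]
expresses $\eta'(t)$ as the sum of $(-1)^lI(t_0)\cdots I(t_l)$ over chains from $t$. After a spike at $t$, the node starts afresh at $t+\tau+1$. Thus, for a finite train $A$,
\[
\eta'_A=\sum_{D\supset A}\mu(A,D)\,I_D .
\]
Here $\mu(A,D)=(-1)^{|D\setminus A|}$ if $D$ is a union of one chain from each point of $A$, with each chain staying more than $\tau$ above the preceding point of $A$. In all other cases, including when $A$ is not a train, $\mu(A,D)=0$. Counting chains gives, for $0\le y<1/\tau$,
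\begin{equation}\label{count}
\sum_D|\mu(A,D)|\,y^{|D\setminus A|}\le(1-\tau y)^{-|A|}.
\end{equation}
Moreover, $\mu$ factorizes over parts of $D$ that are more than $\tau$ apart, because $\Phi$ acts separately on such parts.

Inclusion--exclusion in Eq.~\eqref{tree} now gives the correlations of $\eta'$:
\begin{equation}\label{rec}
\rho'(A)=\sum_D\mu(A,D)\sum_{D_0\cup\dots\cup D_k=D}(-1)^{\sum_j|D_j|-|D|}
\prod_{t\in D_0}p(t)\prod_{j=1}^kP_j^{|D_j|}\rho(D_j-1),
\end{equation}
where $D_1,\dots,D_k$ range over trains, possibly empty. The series converges absolutely by Eqs.~\eqref{sparse} and \eqref{count}.

We pass to connected correlations $\phi(C)$, defined on nonempty finite trains by $\rho(A)=\sum_\pi\prod_{C\in\pi}\phi(C)$, where $\pi$ runs over partitions of $A$. We split $\phi=(x,\psi)$ into its values on single points and on larger trains.

Two small constants $R,\alpha\in(0,1)$ specify our norms. Put
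\[
v_j=(1+|P_j|R)(1+R^2)^k-1,\qquad \bar P_j=\frac{v_j}{R(1-\tau e^\tau v_j)} .
\]
Since $\bar P_j\to p_j<1$ as $R,\eps\to0$, and $\sum_jp_j^2<1$, we can fix $R$, $\alpha$, and $q<1$ so that
\begin{equation}\label{choice}
|P_j|(1+R^2)e^{2\alpha}\le1,\qquad e^\alpha\sum_j\bar P_j^2\le q
\end{equation}
for all small complex $\eps$. Define
\[
\|\phi\|=\sup_t\sum_{C\ni t}|\phi(C)|\,R^{-2|C|}e^{\diam C}.
\]

\begin{lemma}\label{cluster}
In terms of connected correlations, Eq.~\eqref{rec} defines a map $\phi'=\mathcal T(\phi,p,\eps)$ that is analytic in this norm near the origin, with $p$ in the space of bounded sequences. It vanishes at $\phi=p=0$, and its part linear in $(\phi,p)$ is
\begin{equation}\label{linear}
\phi'(C)=\sum_jP_j^{|C|}\,\phi(C-1)+\sum_tp(t)\mathbf 1_{C=\{t\}} .
\end{equation}
\end{lemma}

\begin{proof}
For finitely supported $u$, let $Z(u)=\sum_A\rho'(A)\prod_{t\in A}u_t$. Then $\phi'(A)$ is the coefficient of $\prod_{t\in A}u_t$ in $\log Z$.

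Expand each $\rho$ in Eq.~\eqref{rec} into connected correlations. Each term is then a set of labeled \emph{blocks} $(j,C)$. A block has weight $P_j^{|C|}\phi(C-1)$ if $j\ge1$, and weight $p(t)$ if $j=0$ and $C=\{t\}$. Call two blocks adjacent if their distance is at most $\tau$, and call a connected set of blocks a \emph{polymer}. The signs, the constraints on the $D_j$, and the polynomial $\sum_A\mu(A,D)\prod_{t\in A}u_t$ all factorize over polymers. Hence $Z$ is the partition function of a gas of mutually nonadjacent polymers.

Give polynomials in $u$ the $\ell^1$ norm of their coefficients, with a factor $R^{-2}$ per variable. This norm is submultiplicative, and the polynomial above has norm at most $(1+R^{-2})^{|D|}$. Assign to each block the majorant
\[
W=|\text{weight}|\,(1+R^{-2})^{|C|}e^{\diam C+\tau}.
\]
For a polymer $\gamma$, let $W(\gamma)$ be the product of these, and let $|\gamma|=\sum|C|$. By Eq.~\eqref{choice},
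\[
\omega:=\sup_t\sum_{(j,C):\,C\ni t}We^{2\alpha|C|}\le K(\|\phi\|+\sup|p|).
\]

Suppose $(2\tau+1)\omega\le\alpha$. Induction on the depth of a spanning tree bounds the sum of $W(\gamma)e^{\alpha|\gamma|}$ over polymers containing a given block by
\[
We^{\alpha|C|}\exp\big[(2\tau+1)|C|\omega\big]\le We^{2\alpha|C|}.
\]
Thus $\sum_{\gamma\ni t}W(\gamma)e^{\alpha|\gamma|}\le\omega$, and for every $\gamma$,
\[
\sum_{\gamma'\text{ adjacent to }\gamma}W(\gamma')e^{\alpha|\gamma'|}\le\alpha|\gamma| .
\]
This is the Koteck\'y--Preiss condition. It implies that the Mayer series for $\log Z$ converges, and that with activities $W$ the terms containing a given $\gamma$ have absolute sum at most $W(\gamma)e^{\alpha|\gamma|}$ \cite{KP,Ueltschi}.

Each Mayer term is connected, so its diameter is at most the sum of $\diam C+\tau$ over its blocks. It follows that $\|\phi'\|\le\omega$, with absolute values taken term by term. This proves analyticity. The linear terms are those with one block, and $\mu(A,C)=\mathbf 1_{A=C}$ when $C$ is a train.
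\end{proof}

We record two consequences of $\|\phi\|\le1$, valid also for complex $\phi$. Summing over partitions, always choosing next the block that contains the earliest uncovered point, gives the first of the bounds
\begin{equation}\label{bounds}
|\rho(A)|\le R^{2|A|},\qquad
|\rho(A\cup A')-\rho(A)\rho(A')|\le KR^{|A|+|A'|}e^{-\operatorname{dist}(A,A')}.
\end{equation}
Here $\rho$ is zero on sets that are not trains. If the distance is at most $\tau$, the second bound follows from the first. Otherwise the difference is a sum over partitions having a block that meets both sets, and the diameter of that block supplies the exponential.

\subsection{The Stationary State}

\begin{lemma}\label{stat}
For $\ps>0$ and small $\delta$, the train $\eta$ has $\|\phi\|=O(\delta)$. Its law, seen from time $t$, converges as $t\to\infty$ to a stationary solution of Eq.~\eqref{rec} with $\|\phi\|=O(\delta)$ and density $x=(\eps+\Gamma_0)/(2b)+O(\delta^2)$.
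\end{lemma}

\begin{proof}
Cutting the tree at successive depths gives the iterates of $\mathcal T$ from $0$. They satisfy Eq.~\eqref{sparse}. By Lemma~\ref{cluster} they also satisfy $\|\psi'\|\le q\|\psi\|+K(\delta+\|\psi\|)^2$. Hence $\|\psi\|=O(\delta^2)$ for every iterate, and for their pointwise limit.

We next keep the density away from zero when $\eps\ge\sqrt{\ps}$. One source cannot supply two stimuli within $\tau$ steps, so Bonferroni's inequality gives
\[
x(t+1)\ge[\ps+\kappa x(t)]\Big(1-\sum_{s=0}^\tau[\ps+\kappa x(t-s)]\Big).
\]
In particular $x(t+1)\ge(1-K\delta)x(t)$, so $x(t-s)\le2x(t)$ for $s\le\tau$. Thus $x(t+1)\ge\kappa x(t)[1-K\ps-Kx(t)]$. For $\eps\ge\sqrt{\ps}$, the density grows geometrically while it is below $c\eps$, and therefore $\liminf x(t)\ge c\delta$.

Now take any limit point of the laws seen from time $t\to\infty$. By dominated convergence it solves Eq.~\eqref{rec} with $p\equiv\ps$, and it obeys the preceding bounds at all times. The one-point component of the equation is
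\begin{equation}\label{one}
x(t+1)=\ps+\kappa x(t)-\theta x(t)\Big[\tfrac12x(t)+\sum_{s=1}^\tau x(t-s)\Big]+O(\delta^3).
\end{equation}
Increments of $x(t)$ are thus $O(\delta^2)$. Let $x_0=(\eps+\Gamma_0)/(2b)$, the positive root of $\ps+\eps x-bx^2$. Then
\[
x(t+1)-x_0=[1-bx(t)-\ps/x_0]\,[x(t)-x_0]+O(\delta^3).
\]
We have $bx(t)+\ps/x_0\asymp\delta$. For $\eps\ge\sqrt{\ps}$ this follows from the lower bound on $x(t)$, and otherwise from $\ps/x_0=(\Gamma_0-\eps)/2$. Taking suprema gives $\sup_t|x(t)-x_0|=O(\delta^2)$.

Let $\Delta$ denote the difference between two limit points, and put $M=\sup_t|\Delta x(t)|$. Analyticity gives $\|\Delta\psi\|\le(q+K\delta)\|\Delta\psi\|+K\delta M$, so $\|\Delta\psi\|=O(\delta M)$. The remainders in Eq.~\eqref{one} then differ by $O(\delta^2M+\delta\|\Delta\psi\|)=O(\delta^2M)$, and the increments of $\Delta x$ are $O(\delta M)$. Consequently
\[
\Delta x(t+1)=(1-\Gamma_0)\Delta x(t)+O(\delta^2M).
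\]
Since $\Gamma_0\asymp\delta$, we get $M=0$ and $\Delta\psi=0$. The limit point is unique. Its time shift is also a limit point, so it is stationary.
\end{proof}

The stationary state is singular at the origin as a function of $(\eps,\ps)$, but a change of coordinates removes the singularity. Restrict $\phi=\mathcal T(\phi,\ps,\eps)$ to shift-invariant $\phi$, and treat $(\psi,\ps)$ as unknown and $(x,\eps)$ as given. By Eq.~\eqref{linear}, the implicit function theorem applies at the origin. The solution is analytic and vanishes when $x=0$, and by local uniqueness it includes the states of Lemma~\ref{stat}. Hence $a=\ps/x$ is analytic, and Eq.~\eqref{one} gives $a=bx-\eps$ to first order.

We use $(x,a)$ as coordinates from now on. In them $\phi$, $\eps$, and $\ps=xa$ are analytic near the origin. In the physical quadrant $x,a>0$,
\begin{equation}\label{coords}
\eps=bx-a+O(\delta^2),\qquad\Gamma_0=bx+a+O(\delta^2),\qquad\delta\asymp x+a .
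\end{equation}

\section{Fluctuations of the Stationary State}

\subsection{Reduction to a Scalar Problem}

The function $L_j\eta_A$ is given by Eq.~\eqref{rec} with $\rho(D_j-1)$ replaced by $\eta_{D_j-1}$. Let $L$ act on series $f=\sum_A\hat f(A)\eta_A$ over nonempty finite trains, with norm
\[
\|f\|_*=\sum_A|\hat f(A)|\,R^{|A|}e^{-\alpha\min A}.
\]
Apply the first bound in Eq.~\eqref{bounds} to the other sources, and use $|p|\le R^2$. Each point of $D$ then contributes at most $v_j$. Also $\min D\ge\min A-\tau|D\setminus A|$. Equation~\eqref{count} gives
\begin{equation}\label{Lbound}
\|L\eta_A\|_*\le e^\alpha\sum_j\bar P_j^{|A|}\,\|\eta_A\|_* .
\end{equation}
In the stationary state, $L$ is therefore a bounded operator depending analytically on $(x,a)$. At the origin, $L\eta_A=\sum_jp_j^{|A|}\eta_{A-1}$.

Write $L$ in blocks, with index $1$ for single points and $2$ for larger trains, so that $L_{21}$ maps the former to the latter. Equations~\eqref{choice} and \eqref{Lbound} give $\|L_{22}\|\le q$. Define $h_t$ and $\ell_t$ by
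\begin{equation}\label{schur}
h_t=\eta(t)+(1-L_{22})^{-1}L_{21}\eta(t),\qquad
\big[L_{11}+L_{12}(1-L_{22})^{-1}L_{21}\big]\eta(t)=\sum_{s\ge1}\ell_t(s)\,\eta(t-s).
\end{equation}
For the process started from quiescence, we discard monomials containing a time $\le0$, which vanish almost surely. The equation $G_t=f_t+LG_t$ becomes
\begin{equation}\label{volterra}
G_t=\sum_{0\le s<t}g_t(s)\,h_{t-s},\qquad
g_t(s)=\frac{\mathbf 1_{s<m}}m+\sum_{s'<s}g_t(s')\,\ell_{t-s'}(s-s').
\end{equation}
The series $h_t$ involves only times $\le t$, and $\|h_t\|_*\le Ke^{-\alpha t}$. Equations~\eqref{bounds} and \eqref{Lbound} thus imply
\begin{equation}\label{decay}
\sum_s|\ell_t(s)|e^{\alpha s}\le K,\qquad
|\Cov(h_t,h_{t'})|+|\Cov(h_t,\eta(t'))|\le Ke^{-\alpha|t-t'|}.
\end{equation}

In the stationary state we drop the subscript on $\ell$ and set
\[
\hat\ell(\zeta)=\sum_{s\ge1}\ell(s)\zeta^s,\qquad
S(\zeta)=\sum_{s\in\mathbb Z}\Cov(h_0,h_s)\zeta^s,\qquad
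\beta(\zeta)=\frac1m\sum_{s=0}^{m-1}\zeta^s .
\]
The first is jointly analytic in $(\zeta,x,a)$ for $|\zeta|<e^\alpha$, and the second for $e^{-\alpha}<|\zeta|<e^\alpha$. The blocks $L_{12}$ and $L_{21}$ vanish at the origin. To first order, $\ell$ is therefore obtained by linearizing Eq.~\eqref{one}:
\begin{equation}\label{ell}
\hat\ell(\zeta)=\zeta\Big[\kappa-\theta(\tau+1)x-\theta x\sum_{s=1}^\tau\zeta^s\Big]+O(\delta^2).
\end{equation}
By Rouch\'e's theorem, $1-\hat\ell$ has exactly one zero in $|\zeta|\le e^{\alpha/2}$. Hence
\[
1-\hat\ell(\zeta)=(1-\lambda\zeta)E(\zeta),
\]
where $\lambda$ and $E$ are analytic and both equal $1$ at $x=a=0$. Define
\begin{equation}\label{Gamma}
\Gamma=1-\hat\ell(1)=(1-\lambda)E(1)=bx+a+O(\delta^2).
\end{equation}
In the physical quadrant $0<\lambda<1$. The stationary solution $g$ of Eq.~\eqref{volterra}, whose generating function is $\beta/(1-\hat\ell)$, then decays exponentially.

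We can now let $t\to\infty$ in Eq.~\eqref{chit} at fixed physical parameters. By Lemma~\ref{stat} and the majorant behind Eq.~\eqref{Lbound}, the operator $L$ seen from time $t$ converges strongly to the stationary one. Thus $h_t$, shifted back to time $0$, converges in norm, and $\ell_t\to\ell$ in the weighted norm of Eq.~\eqref{decay}.

Choose $0<\alpha'<\alpha/2$ with $\lambda e^{\alpha'}<1$. The stationary resolvent is bounded on sequences with norm $\sum_s|g(s)|e^{\alpha's}$. Choose $t_0$ so that $\ell_{t'}-\ell$ has norm less than half the inverse of this bound for all $t'\ge t_0$. A Neumann series then bounds $\sum_{s\le t-t_0}|g_t(s)|e^{\alpha's}$ uniformly in $t$. Each of the remaining $t_0$ steps multiplies this sum by at most a constant. By Eq.~\eqref{decay} and dominated convergence, $\chi$ exists. It is given by Eq.~\eqref{chit} with the stationary quantities $f=f_0$ and $G=\sum_{s\ge0}g(s)h_{-s}$.

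To isolate the singular part, write
\[
\frac{\beta(\zeta)\beta(1/\zeta)S(\zeta)}{E(\zeta)E(1/\zeta)}=\sum_{s\in\mathbb Z}Q_s\zeta^s .
\]
Parseval's identity gives
\[
\Var G=\sum_s\frac{Q_s\lambda^{|s|}}{1-\lambda^2}
=\frac{S(1)}{\Gamma E(1)(1+\lambda)}-\sum_sQ_s\frac{1-\lambda^{|s|}}{1-\lambda^2}.
\]
The last sum is analytic at the origin, since $Q_s$ decays at a fixed exponential rate. So is $\Cov(G,f)$, by Eq.~\eqref{decay}. These quantities and $S$ vanish when $x=0$, so they are divisible by $x$.

To first order, $S(\zeta)=x$ and $Q_s=x\max(m-|s|,0)/m^2$. The last sum is then $\frac12\sum_s|s|Q_s=x(m^2-1)/(6m)$. At the origin $g(s)=\min(s+1,m)/m$, which gives $2\Cov(G,f)-\Var f=x$ to first order. We conclude that
\begin{equation}\label{exact}
\chi=\frac{\nu S(1)}{\Gamma E(1)(1+\lambda)}+xY(x,a),\qquad
Y(0,0)=1-\nu-\nu\,\frac{m^2-1}{6m},
\end{equation}
with $Y$ analytic.

By Eq.~\eqref{Gamma}, $\Gamma(x,a)=\Gamma(x,0)\,[1+aJ/(bx)]$ for an analytic $J$ with $J(0,0)=1$. Equation~\eqref{exact} therefore takes the form
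\begin{equation}\label{normal}
\chi=\frac\nu{2b}\,\frac{e^{U(x,a)}}{1+y},\qquad y=\frac{a\,J(x,a)}{bx},
\end{equation}
where $U$ is analytic and $U(0,0)=0$.

\subsection{The First Correction to Scaling}

\begin{lemma}\label{coef}
$\partial_xU(0,0)=\Lambda$.
\end{lemma}

\begin{proof}
We work on the axis $a=0$, $x>0$. It is reached as $\ps\downarrow0$ at fixed $\eps>0$, so Eq.~\eqref{sparse} holds there with $\delta\asymp x$. Put
\[
\sigma=\frac{\tau(\tau+1)}2,\qquad e_3=\sum_{i,j,l\text{ distinct}}p_ip_jp_l=\theta(1-w),\qquad\rho_2(s)=\rho(\{0,s\}).
\]

\emph{Equation of state.} A given time is stimulated with probability $F(x)=\kappa x-\kappa^2\theta x^2/2+e_3x^3/6+O(x^4)$. Two times at most $\tau$ apart are both stimulated with probability $2F(x)-F(2x)$, because no source is active at both. A chain of three times, with gaps $s$ and $s'$, has two leading contributions. Either three different sources supply it, or $s+s'>\tau$ and one source supplies both ends. Equation~\eqref{rec} thus gives
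\begin{align}
x'&=\kappa x-\kappa^2bx^2+e_3\big(\tau^2+\tau+\tfrac16\big)x^3
+\frac{\theta w}2\,x\sum_{\substack{1\le s,s'\le\tau\\ s+s'>\tau}}\rho_2(s+s')+\cdots,\label{third}\\
\rho_2'(s)&=\kappa^2(1-\theta)\rho_2(s)+\kappa^2\theta x^2+\cdots\qquad(s>\tau).\label{pair}
\end{align}
The omitted terms involve at least four and three source spikes, respectively. At stationarity, Eq.~\eqref{pair} gives $\rho_2(s)=x^2+O(x^3)$. The sum in Eq.~\eqref{third} has $\sigma$ terms, so
\begin{equation}\label{eos}
\eps=\kappa^2bx-c_3x^2+O(x^3),\qquad c_3=e_3\big(\tau^2+\tau+\tfrac16\big)+\frac{\theta w\sigma}2 .
\end{equation}

\emph{Restoring force.} The contribution of $L_{11}$ to $\hat\ell(1)$ is the derivative of Eq.~\eqref{third} in $x$ at fixed higher correlations.

For the second term in Eq.~\eqref{schur}, we need $L_{21}$ and $L_{12}$ to first order. The first-order part of $L_{21}\eta(0)$ comes from chains with exactly one spike supplied by the other sources. Consecutive points of a chain cannot lie in one train, so only the three-point chains of Eq.~\eqref{third} occur. They give pairs with total coefficient $\theta w\sigma x/2$. By Eq.~\eqref{pair}, $(1-L_{22})^{-1}$ multiplies this total by $1/\theta$, and $L_{12}$ multiplies it by $2\theta x$, each to leading order. The contribution is $\theta w\sigma x^2+O(x^3)$.

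Altogether $\hat\ell(1)=\kappa-2\kappa^2bx+3c_3x^2+O(x^3)$. Using Eq.~\eqref{eos} and $\kappa^2=1+2bx+O(x^2)$, we obtain
\begin{equation}\label{f1}
\Gamma=bx\big[1+(2b-2c_3/b)x+O(x^2)\big].
\end{equation}

\emph{Noise.} The covariance of $\eta(0)$ and $\eta(s)$ is $x-x^2$ for $s=0$, is $-x^2$ for $0<|s|\le\tau$, and is $O(x^3)$ otherwise. The remaining part of $h_0$ has coefficients $O(x)$ on trains of at least two points, so it contributes $O(x^3)$ to each covariance. Taylor coefficients may be summed over $s$ by Eq.~\eqref{decay}. Hence
\begin{equation}\label{f2}
S(1)=x\big[1-nx+O(x^2)\big].
\end{equation}

\emph{Delay.} We have $\lambda=\hat\ell(1)+O(x^2)=1-bx+O(x^2)$. Differentiating $1-\hat\ell=(1-\lambda\zeta)E$ at $\zeta=1$ gives $\lambda E(1)=\hat\ell\,'(1)+O(x^2)$. By Eq.~\eqref{ell}, $\hat\ell\,'(1)=\hat\ell(1)-\theta\sigma x+O(x^2)$. Thus
\begin{equation}\label{f3}
E(1)(1+\lambda)=2\big[1-(\theta\sigma+b/2)x+O(x^2)\big].
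\end{equation}

Inserting Eqs.~\eqref{f1}--\eqref{f3} in Eq.~\eqref{exact} yields
\[
\partial_xU(0,0)=\theta\sigma-\frac{3b}2+\Big(\frac{2c_3}b-n\Big)+\frac{2b}\nu\,Y(0,0).
\]
Since $\sigma=(n^2-1)/8$ and $2c_3/b-n=-3wn/4-(4-w)/(12n)$, this is Eq.~\eqref{Lambda}.
\end{proof}

As a check, take $\tau=m=\nu=1$ and let $\theta\to1$, $w\to0$. Equation~\eqref{Lambda} tends to $-49/36$. The linear noise approximation of the fully connected model, whose map is $x\mapsto(1-x)(1-e^{-\kappa x})$, gives the same value: $\chi=\frac13[1-\frac{49}{36}x+O(x^2)]$.

\section{Response, Fluctuations, and the Widom Line}

We now complete the proof of the theorem. The operator $\mathcal D=x\partial_x-a\partial_a$ differentiates along curves of constant $\ps=xa$. By Eq.~\eqref{coords} and analyticity, $\mathcal D\eps=bx+a+O(\delta^2)>0$. Thus $\mathcal D$ is a positive multiple of $\partial/\partial\kappa$, and all our quantities are analytic in $\kappa$ for $\ps>0$.

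Differentiating $\ps=xa$ in $x$ at fixed $\eps$ shows that $1/\resp$ is analytic in $(x,a)$ and equals $bx+a+O(\delta^2)$. This gives the first formula in Eq.~\eqref{leading}. It also gives
\[
\mathcal D(1/\resp)=bx-a+O(\delta^2)=\eps+O(\eps^2+\ps).
\]
The response therefore increases for $\eps<-K\ps$ and decreases for $\eps>K\ps$. The second formula in Eq.~\eqref{leading} follows from Eqs.~\eqref{coords} and \eqref{normal}. This proves (i).

For the fluctuations, Lemma~\ref{coef} gives $\mathcal DU=\Lambda x+O(x^2+a)$, and $\mathcal D\log y=-2+O(\delta)$. Since $y/(1+y)\asymp a/\delta$, the error $O(a)$ can be absorbed in the second term of
\begin{equation}\label{slope}
\mathcal D\log\chi=\big[\Lambda+O(x)\big]\,x+\big[2+O(\delta)\big]\frac y{1+y}.
\end{equation}
If $\Lambda>0$, both terms are positive for small $\delta$. This proves (iii).

Suppose $\Lambda<0$. The right side of Eq.~\eqref{slope} is positive at $\eps=0$. It is negative at $\eps=\eps_0$ once $p_0\le c\eps_0^3$, so it has a zero. At any zero, $y=O(x)$, which forces $a=O(x^2)$ and $\delta\asymp x$. Then
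\[
y=\tfrac12|\Lambda|x+O(x^2),\qquad\ps=\tfrac12b|\Lambda|x^3\,[1+O(x)],\qquad\eps=bx+O(x^2).
\]
These relations and Eq.~\eqref{normal} give Eq.~\eqref{line}. Differentiating Eq.~\eqref{normal} twice gives, at such a zero,
\[
\mathcal D^2\log\chi=\Lambda x-4y+O(x^2)=3\Lambda x+O(x^2)<0 .
\]
Every stationary point is thus a strict maximum, so there is only one. This proves (ii).\qed

\section{Conclusions and Outlook}

Near its critical point, the infinite CBM has no single line on which both response and fluctuations are largest. The response line exists for every refractory period. The fluctuation line exists when $\Lambda<0$ and is absent when $\Lambda>0$. When both exist, the response on the fluctuation line is of order $\ps^{-1/3}$, against a maximum of order $\ps^{-1/2}$. A network tuned to maximal fluctuations therefore retains a vanishing fraction of its best response as the drive is removed.

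The proof identifies the cause of the disappearance. Refractoriness acts as a delayed negative feedback, and the delay amplifies fluctuations through the term $\theta\tau(\tau+1)/2$ in Eq.~\eqref{f3}. All other contributions to $\Lambda$ grow at most linearly in $\tau$, so the delay eventually dominates.

These results bear on tests of quasi-criticality. The susceptibility peak has been reported to move toward smaller branching parameters as the drive grows \cite{WMBO,Fosque}. In the limit studied here, the fluctuation line leaves the critical point in the opposite direction. For $k=3$, $B=1.4$, and $\tau=m=\nu=1$, it is $\kappa_{\sf w}\approx1+0.63\,\ps^{1/3}$. The line also depends on the observer. Since $\Lambda$ decreases without bound in $m$, a network with no fluctuation line at single-step resolution acquires one when its spikes are counted in wide enough bins. Varying the bin width in existing recordings could probe this effect.

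Two limitations remain. First, we take $N\to\infty$ before $t\to\infty$ and have not shown that these limits commute. The theorem does not describe small networks with long silent periods, such as those simulated in Ref.~\cite{WMBO}, where $N\ps<1$. Second, the theorem is local. When $\Lambda>0$, the fluctuations may peak farther from $\kappa=1$, or they may keep growing until oscillations set in. Deciding between these possibilities requires control of the CBM beyond the neighborhood treated here.

\end{document}
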